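\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pr}[2]{\langle #1,#2\rangle}
\newcommand{\half}{\tfrac12}
\DeclareMathOperator{\diag}{diag}

\title{A Ladder Formulation on Which the\\ Lawson--Hanson Algorithm Runs in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Lawson--Hanson algorithm is the standard active set method for nonnegative least squares (NNLS). It is exponential in the worst case. Fujishige, Kitahara, and V\'egh bounded its number of iterations by a polynomial in the dimension and the circuit imbalance measure $\kappa$, which may be exponential in the input size.

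We show that the unmodified algorithm becomes polynomial after a fixed reformulation. Attach to each of the $n$ columns of a normalized real matrix a chain of $L$ variables with coefficients $1$ and $-2$. On the resulting instance the algorithm terminates within $20nL$ major cycles, whatever the matrix, and no other insertion rule is faster by more than a factor of $20$. For $L=O(\log(n+\kappa))$, the output and two projections give an exact strictly complementary solution of the associated linear system. Thus one run of the Lawson--Hanson algorithm, or of Wolfe's algorithm, solves a linear program of encoding length $\sigma$ in $O(n\sigma)$ cycles. An extension solves every NNLS instance exactly in $O(n^2\log(n+\kappa))$ cycles, independently of the right-hand side.
\end{abstract}

\section{Introduction}

This paper concerns the nonnegative least squares (NNLS) problem
\begin{equation}\label{P}\tag{P}
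\text{Minimize }\half\|Av-b\|^2\ \text{ subject to }\ v\ge\zero,\ v\in\R^N,
\end{equation}
where $N=\{1,\dots,n\}$, the matrix $A\in\R^{m\times n}$ has rank $m$, and $b\in\R^m$. This is the minimum-norm-point problem for a finitely generated cone. It contains linear programming (LP), since the optimum vanishes exactly when $Av=b$ has a nonnegative solution.

The standard exact method for \eqref{P} is the 1974 active set algorithm of Lawson and Hanson \cite{LH}, a close relative of Wolfe's algorithm \cite{Wolfe}. Each \emph{major cycle} frees the variable with the most negative partial derivative. Then \emph{minor cycles} solve unconstrained least squares problems and discard variables, until the iterate is optimal on its own support. Such an iterate is called \emph{stable}.

Fujishige, Kitahara, and V\'egh \cite{FKV} studied this scheme in their Update-and-Stabilize framework. They proved a bound of $O(n^2m^2\kappa^2\|A\|^2\log(n+\kappa))$ cycles, where $\kappa$ is the circuit imbalance measure of $(A\mid -I)$. This is strongly polynomial for network matrices, but $\kappa$ can be exponentially large even for $0/1$ matrices. Disser and Mosis \cite{DM} have since proved that the Lawson--Hanson algorithm is exponential in the worst case. They also showed that a polynomial insertion rule for Wolfe's algorithm would yield a polynomial pivot rule for the simplex method.

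\medskip

We keep the algorithm and its insertion rule, and change the formulation. Scale $A$ so that $\|A\|\le2$. For an integer $L\ge1$, the \emph{ladder formulation} is the NNLS instance
\begin{equation}\label{L}\tag{L}
\text{Minimize }\ \frac12\left\|
\begin{pmatrix}
A&&&\\
I&-2I&&\\
&I&\ddots&\\
&&\ddots&-2I\\
&&&I
\end{pmatrix}
\begin{pmatrix}x_0\\x_1\\\vdots\\x_{L-1}\end{pmatrix}
-\begin{pmatrix}\zero\\\one\\\one\\\vdots\\\one\end{pmatrix}\right\|^2
\ \text{ subject to }\ x_0,\dots,x_{L-1}\in\R^N_{\ge0}.
\end{equation}
The matrix $A$ appears once, and all other entries are $0$, $1$, or $-2$. We prove three results.

\begin{itemize}
\item For every real $A$ with $\|A\|\le 2$, the Lawson--Hanson algorithm solves \eqref{L} exactly in at most $20nL$ major cycles (Theorem~\ref{thm:main}). The bound involves no condition number and no nondegeneracy assumption. The number of major cycles is in fact at most $20$ times the size of the optimal support, and this size is a lower bound for every insertion rule.

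\item For $L=O(\log(n+\kappa))$, two orthogonal projections turn the output into a strictly complementary pair of solutions to $Av=\zero$, $v\ge\zero$ and $A^\top y\ge\zero$ (Theorem~\ref{thm:lp}). Hence one run solves an LP with $n$ variables and constraints and encoding length $\sigma$ in $O(n\sigma)$ cycles and $O(n^3\sigma)$ arithmetic operations. Wolfe's algorithm with its original rule achieves the same number of cycles.

\item With a few more columns, the construction handles \eqref{P} itself, including instances with a nonzero optimum. At most $n$ runs, with $O(n^2\log(n+\kappa))$ cycles in total, give an exact solution for any real $b$ (Theorem~\ref{thm:nnls}). The dependence on $\kappa$ is exponentially better than in \cite{FKV}. For integer data, one run with $O(n\sigma)$ cycles suffices.
\end{itemize}

The form of the reduction matters here. An unrestricted polynomial-time reduction could solve the problem first and hand over a trivial instance. Writing down \eqref{L} takes no computation on $A$ apart from one scaling, so the optimization is done by the active set method.

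\paragraph{Overview of the analysis}
We call the variables $x_0(j),\dots,x_{L-1}(j)$ the \emph{rungs} of the $j$th \emph{ladder}. Let $y=Ax_0$ and $t=A^\top y$. At a stable point, the positive rungs of ladder $j$ are its lowest $h(j)$ rungs, for some height $h(j)$. The stationarity equations double the residual from each of these rungs to the next. As a result, the first unused rung has partial derivative
\[
2^{h(j)}t(j)-1 .
\]
Suppose that the inequality $t(j)>0$ fails, however slightly, and that ladder $j$ has an unused rung. Then some partial derivative is at most $-1$. All columns of \eqref{L} have squared norm at most $5$, so the next major cycle gains at least $1/10$. The objective starts at $nL/2$, so this happens at most $5nL$ times. The least squares solves thus turn exponentially small violations into constant progress.

For exact termination we must also count the cycles that make little progress. We do this by bounding the optimality gap in terms of the largest violation and the entries of the optimal solution. Each positive entry then accounts for at most $20$ cycles.

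For general $b$, we multiply $b$ by a parameter that doubles about $L$ times. We show that the minor cycles which follow a doubling leave a gap of only $O(n)$. Additional columns make the algorithm carry out the doublings itself, at the right moments.

\paragraph{Barriers and rescaling}
At the optimum of \eqref{L}, the product $x_0(j)t(j)$ lies between two positive constants whenever $2^{-L}\le t(j)\le1/2$. A ladder therefore acts as a piecewise quadratic logarithmic barrier. In this sense \eqref{L} is a discrete form of the potential $\half\|Av\|^2-\sum_j\log v(j)$ that underlies the matrix scaling approach to LP of Khachiyan and Kalantari \cite{KK}.

Changing one weight at a time by a constant factor is also familiar. It occurs in the rank-one updates of Karmarkar \cite{Kar} and Vaidya \cite{Vai}, whose $O(n^3\sigma)$ bound we match, and in Chubanov's algorithm \cite{Chu}. Rescaling methods, see \cite{DVZ}, wrap an elementary procedure in an outer loop that changes the geometry. In \eqref{L}, the active set itself stores the scaling, and the usual insertion and deletion rules maintain it.

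\subsection{Further related work}

Convergence rates for Wolfe's algorithm were given in \cite{CJK,LJ}. They depend on the accuracy or on geometric parameters, and do not imply polynomial running time. De Loera, Haddock, and Rademacher \cite{DHR} found the first exponential example, for the \emph{minnorm} rule. The original \emph{linopt} rule is covered by \cite{DM}.

Kelner and Spielman \cite{KS} obtained a randomized polynomial LP algorithm by alternating shadow vertex runs with rescalings. Kaibel and Kukharenko \cite{KaKu} constructed extended formulations of linear diameter. These contain short paths, but no classical pivot rule is shown to follow them. Our counting argument is in the spirit of Zhang's analysis of orthogonal matching pursuit \cite{Zhang}, where the number of greedy steps is linear in the support size under a restricted conditioning assumption.

Bounds that are independent of the right-hand side go back to Tardos \cite{Tar}; see \cite{VY} for real matrices and \cite{GS,CLM} for quadratic programs. Our passage from approximate to exact solutions in Section~\ref{sec:exact} adapts the proximity argument of \cite{FKV}. Strongly polynomial algorithms for general LP have recently been announced; see \cite{SP} and its references. We do not improve on the best running times for LP. Our results concern what the classical active set methods can do, and for these we know of no earlier bound of this kind.

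\section{Preliminaries}

\paragraph{Notation}
We write $A^j$ for the $j$th column of $A$, and $A^J$ for the submatrix with column set $J$. The pseudoinverse is denoted by $\dagger$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We let $a^+=\max\{a,0\}$ and $a^-=(-a)^+$, coordinatewise for vectors. The support of $x\ge\zero$ is $J(x)$. The optimum value of \eqref{P} is $p^*$, and $\eta(v):=\half\|Av-b\|^2-p^*$ is the gap of $v\ge\zero$. All algorithms use exact arithmetic.

\subsection{Circuits and proximity}

Let $\mathcal X_A=\{(v,Av)\mid v\in\R^N\}$. A nonzero vector in $\mathcal X_A$ is \emph{elementary} if its support is minimal. The \emph{circuit imbalance measure} $\kappa$ is the largest ratio between the absolute values of two nonzero entries of an elementary vector. We set
\[
K:=m\kappa\ge1 .
\]
For integer $A$, the value $\kappa$ is at most the largest absolute subdeterminant of $(A\mid -I)$.

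We assume throughout that $\|A\|\le2$. To achieve this, divide $A$ and $b$ by $\alpha=\max\{1,\sum_{i,j}|A_{ij}|\}$, which increases $\kappa$ by a factor of at most $\alpha$. Each $(e_j,A^j)$ is elementary, so $\alpha\le mn\kappa$. Hence $\log(n+\kappa)$ grows by at most a constant factor.

The next lemma restates \cite[Lemmas 2.3 and 2.7]{FKV}. We include the short proof.

\begin{lemma}\label{lem:prox}
For every $v\in\R^N$ there is a $v'$ such that $Av'=Av$, $\|v'\|\le K\|Av\|$, and $v'(j)$ lies between $0$ and $v(j)$ for all $j$. Consequently:
\begin{enumerate}[label=(\alph*),nosep]
\item $\|(A^J)^\dagger\|\le K$ for every $J\subseteq N$;
\item for every $v\ge\zero$, some optimal solution $v^*$ of \eqref{P} satisfies $\|v-v^*\|\le K\sqrt{2\eta(v)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $(v,Av)$ as a sum of elementary vectors $(a,Aa)$ whose nonzero entries agree in sign with $(v,Av)$; such a decomposition always exists \cite{Roc}. Let $v'$ be the sum of those $a$ with $Aa\ne\zero$. The support of such an $a$ indexes independent columns, so $\|a\|\le\sqrt m\,\kappa\|Aa\|_1$. Summing gives $\|v'\|\le\sqrt m\,\kappa\|Av\|_1\le K\|Av\|$.

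For (a), apply this to vectors supported on $J$. For (b), apply it to $v^\circ-v$, where $v^\circ$ is any optimal solution, and use $\eta(v)\ge\half\|A(v-v^\circ)\|^2$.
\end{proof}

\subsection{The Lawson--Hanson algorithm}

Consider an NNLS instance $\min\{\half\|Cx-d\|^2\mid x\ge\zero\}$ in which $C$ has independent columns. All our reformulations have this property. Let $g=C^\top(Cx-d)$ be the gradient at $x$. The \emph{centroid} of an index set $S$ is the unconstrained minimizer among the vectors supported on $S$. A point $x\ge\zero$ is \emph{stable} if $g$ vanishes on $J(x)$, that is, if $x$ is the centroid of $J(x)$. Its \emph{violation} is
\[
\gamma(x):=\|g^-\|_\infty .
\]
A stable point is optimal if and only if its violation is zero.

\begin{algorithm}[htb]
\caption{Lawson--Hanson \cite[Chapter 23]{LH}}\label{alg}
\DontPrintSemicolon
$x\gets\zero$\;
\While(\tcp*[f]{Major cycle}){$\gamma(x)>0$}{
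 choose any $i$ with $g(i)=-\gamma(x)$, and set $S\gets J(x)\cup\{i\}$\;
 \Repeat{$\alpha=1$}{
  $\hat x\gets$ the centroid of $S$ \tcp*{Minor cycle}
  $\alpha\gets\max\{\alpha\in[0,1]\mid x+\alpha(\hat x-x)\ge\zero\}$\;
  $x\gets x+\alpha(\hat x-x)$, \ $S\gets J(x)$\;
 }
}
\Return{$x$}\;
\end{algorithm}

Each major cycle of Algorithm~\ref{alg} inserts one variable, and each minor cycle with $\alpha<1$ deletes at least one. So there are at most twice as many minor cycles as major cycles.

The Update-and-Stabilize algorithm of \cite{FKV} differs in that it performs an exact line search before the minor cycles. The search direction is $e_i$ for a \emph{coordinate update} and $g^-$ for a \emph{projected gradient update}. Algorithm~\ref{alg} has no line search, but it gains at least as much as the search along $e_i$ would. The proof uses the parametric view of a major cycle known from \cite{GI}.

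\begin{lemma}\label{lem:cycle}
Consider a major cycle of Algorithm~\ref{alg} that starts with violation $\gamma$ and inserts $i$.
\begin{enumerate}[label=(\alph*),nosep]
\item In each minor cycle, the gradient vanishes on $S\setminus\{i\}$ along the whole step. The direction $\Delta=\hat x-x$ satisfies $(C^S)^\top C\Delta=\gamma'e_i$ for some $\gamma'>0$, and $\Delta(i)>0$.
\item The objective decreases by at least $\gamma^2/(2\|C^i\|^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We show by induction that each minor cycle starts with $i\in S$ and $g_S=-\gamma'e_i$ for some $\gamma'>0$. This holds initially, with $\gamma'=\gamma$. Given it, the normal equations for $\hat x$ read $(C^S)^\top C\Delta=\gamma'e_i$. Hence $\gamma'\Delta(i)=\|C\Delta\|^2>0$. All other variables in $S$ are positive, so $\alpha>0$, and $i$ stays in $S$. A step of length $\alpha$ multiplies $g_S$ by $1-\alpha$. This completes the induction and proves (a).

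Next, $\gamma'=\pr{C^i}{C\Delta}\le\|C^i\|\,\|C\Delta\|$. The step therefore decreases the objective by
\[
\frac{1-(1-\alpha)^2}{2}\,\|C\Delta\|^2\ \ge\ \frac{(\gamma')^2-((1-\alpha)\gamma')^2}{2\|C^i\|^2}.
\]
These bounds telescope, and the last step has $\alpha=1$.
\end{proof}

\section{The Ladder Formulation}\label{sec:ladder}

For use in Section~\ref{sec:general}, we allow any convex quadratic function $f:\R^N\to\R$ at the foot of the ladders. For $x=(x_0,\dots,x_{L-1})$, put $x_L:=\zero$ and
\begin{equation}\label{eq:F}
w_k:=x_k-2x_{k+1}\quad(0\le k<L),\qquad F(x):=f(x_0)+\half\|w-\one\|^2 .
\end{equation}
The \emph{ladder problem for $f$} is to minimize $F$ over $x\ge\zero$. The choice $f(v)=\half\|Av\|^2$ gives \eqref{L}.

The map $x\mapsto w$ is a linear bijection, with inverse $x_k=\sum_{i\ge k}2^{i-k}w_i$. As a function of $w$, the objective is $1$-strongly convex. Hence there is a unique optimal solution $x^*$; we mark the quantities associated with it by a star. With $t:=\nabla f(x_0)$, the gradient $G$ with respect to $w$ and the gradient $g$ with respect to $x$ are
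\begin{equation}\label{eq:grad}
G_k=2^kt+w_k-\one,\qquad g_0=G_0,\qquad g_k=G_k-2G_{k-1}=w_k-2w_{k-1}+\one\quad(k\ge1).
\end{equation}

\subsection{Stable points}

\begin{lemma}\label{lem:stable}
Let $x$ be stable and let $j\in N$. There is a \emph{height} $h=h(j)\in\{0,\dots,L\}$ with the following properties.
\begin{enumerate}[label=(\alph*),nosep]
\item We have $x_k(j)>0$ for $k<h$, and $x_k(j)=w_k(j)=0$ for $k\ge h$.
\item For $k<h$, we have $G_k(j)=0$ and $w_k(j)=1-2^kt(j)>0$. For $k<h-1$, we have $w_k(j)>1/2$.
\item If $h<L$, then $g_h(j)=2^ht(j)-1$. For $h<k<L$, we have $g_k(j)=1$.
\end{enumerate}
\end{lemma}
\begin{proof}
We omit the argument $j$. Suppose that $x_{k-1}=0<x_k$ for some $k\ge1$, and let $x_k,\dots,x_{k'}$ be a maximal run of positive entries. Then $w_{k-1}=-2x_k<0$. By stability and \eqref{eq:grad}, $w_i=2w_{i-1}-1$ for $k\le i\le k'$, so $w_{k'}<0$. But $w_{k'}=x_{k'}>0$. This contradiction proves (a).

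Since $g_k=0$ for $k<h$, induction gives $G_k=0$, that is, $w_k=1-2^kt$ for these $k$. Moreover, $w_{h-1}=x_{h-1}>0$ if $h\ge1$, and $w_k=(1+w_{k+1})/2$ for $k<h-1$. This proves (b). Part (c) follows by substitution in \eqref{eq:grad}.
\end{proof}

The optimal solution is described by the nonincreasing function
\[
\theta(s):=\sum_{k=0}^{L-1}2^k(1-2^ks)^+ .
\]

\begin{lemma}\label{lem:theta}
We have $x_0^*(j)=\theta(t^*(j))$ for all $j\in N$. Further:
\begin{enumerate}[label=(\alph*),nosep]
\item $s\,\theta(s)\le1$ for $s\ge0$;
\item $\theta(s)=2^L-1+|s|(4^L-1)/3$ for $s\le0$;
\item $\theta(2^{-i})\ge2^{i-2}$ for $i=1,\dots,L$.
\end{enumerate}
\end{lemma}
\begin{proof}
The point $x^*$ is stable and $g^*\ge\zero$. So Lemma~\ref{lem:stable} gives $w_k^*(j)=(1-2^kt^*(j))^+$ for all $k$, and the first claim follows.

For (a), let $a$ be the largest of the numbers $2^ks$, $0\le k<L$, that is below $1$. If there is none, then $\theta(s)=0$. Otherwise,
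\[
s\,\theta(s)\le\sum_{i\ge0}2^{-i}a(1-2^{-i}a)=2a-\tfrac43a^2\le\tfrac34 .
\]
Part (b) is a geometric sum. For (c), keep only the term $k=i-1$.
\end{proof}

\subsection{Greedy steps}

We call a move from a nonoptimal stable point $x$ to a stable point $x'$ a \emph{greedy step} if
\[
F(x')\le F(x)-\gamma(x)^2/10 .
\]

\begin{lemma}\label{lem:greedy}
On \eqref{L}, each major cycle of Algorithm~\ref{alg} is a greedy step. The same holds for the Update-and-Stabilize algorithm with coordinate or projected gradient updates.
\end{lemma}
\begin{proof}
Every column of the matrix $C$ of \eqref{L} has squared norm at most $5$. This settles Algorithm~\ref{alg}, by Lemma~\ref{lem:cycle}(b).

An exact line search along $z=\gamma(x)e_i$ or $z=g^-$ gains $\|z\|^4/(2\|Cz\|^2)$. By Lemma~\ref{lem:stable}(c), $z$ has at most one nonzero entry in each ladder. Together with $\|A\|\le2$, this gives $\|Cz\|^2\le5\|z\|^2$. So the gain is at least $\|z\|^2/10\ge\gamma(x)^2/10$. The minor cycles that follow do not increase $F$.
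\end{proof}

\subsection{The cost of a cycle}

Although \eqref{L} has $nL$ variables, the arithmetic cost of a cycle does not depend on $L$.

\begin{lemma}\label{lem:cost}
A run of Algorithm~\ref{alg} on \eqref{L} with $T$ major cycles can be carried out with $O(mnT)$ arithmetic operations, returning $x_0^*$. For rational $A$, all iterates have encoding length polynomial in $L$ and the encoding length of $A$.
\end{lemma}
\begin{proof}
Suppose that $S$ consists of the lowest $h(j)$ rungs of each ladder $j$. By \eqref{eq:grad}, its centroid has $w_k(j)=1-2^kt(j)$ for $k<h(j)$. Put $\lambda(j)=2^{h(j)}-1$ and $\mu(j)=(4^{h(j)}-1)/3$. The centroid is then determined by
\[
\bigl(I+A\diag(\mu)A^\top\bigr)y=A\lambda,\qquad t=A^\top y,\qquad x_0=\lambda-\diag(\mu)\,t .
\]
Changing one height is a rank-one change of this positive definite matrix, so its inverse can be updated in $O(m^2)$ operations.

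We check that $S$ always has this form. Consider the ladder that contains the inserted variable. By Lemma~\ref{lem:cycle}(a), that variable is positive at every centroid of the major cycle. The formula for $w_k$ shows that all lower rungs are then positive too. So this ladder never blocks a step.

In every other ladder, the iterate has the form $w_k(j)=1-2^ks(j)$ for $k<h(j)$, and a step moves $s(j)$ linearly towards the centroid's $t(j)$. Only the top rung can block. It does so when $2^{h(j)-1}s(j)=1$, and the form then persists with $h(j)$ reduced by one. Thus a ratio test costs $O(n)$. There are at most $2T$ height changes and $2T$ minor cycles, each costing $O(mn)$.

Finally, stable points solve normal equations. By Lemma~\ref{lem:cycle}(a), any other iterate is the unique point supported on $S$ at which the gradient vanishes on $S\setminus\{i\}$ and a given blocking variable is zero. Both are linear systems of polynomial size.
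\end{proof}

\section{Analysis}

This section proves the following two theorems. The proofs are completed in Sections~\ref{sec:count} and~\ref{sec:lp}.

\begin{theorem}\label{thm:main}
For every real matrix $A$ with $\|A\|\le2$ and every $L\ge1$, Algorithm~\ref{alg} finds the optimal solution $x^*$ of \eqref{L} in at most
\[
20\,|J(x^*)|\le20nL
\]
major cycles and at most twice as many minor cycles. The bound on major cycles also holds for the Update-and-Stabilize algorithm with coordinate or projected gradient updates, started at $\zero$.
\end{theorem}

\begin{theorem}\label{thm:lp}
Let $q$ be an integer with $2^q\ge8nm\kappa$, and let $L=3q$. One run of Algorithm~\ref{alg} on \eqref{L}, followed by two orthogonal projections, finds $\bar v$ and $\bar y$ with
\[
A\bar v=\zero,\qquad \bar v\ge\zero,\qquad A^\top\bar y\ge\zero,\qquad \bar v+A^\top\bar y>\zero .
\]
This takes at most $60nq$ major cycles and $O(mn^2q)$ arithmetic operations.
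\end{theorem}

\subsection{Bounding the gap by the violation}

Let $i$ range over the pairs $(k,j)$, and define
\[
H(\gamma):=\sum_{i\in J(x^*)}w^*(i)\,\bigl(\gamma-w^*(i)/2\bigr)^+ .
\]
By Lemma~\ref{lem:stable}, the vector $w^*$ is nonnegative and has support $J(x^*)$.

\begin{lemma}\label{lem:gap}
Let $x$ be a stable point of a ladder problem, with violation $\gamma$. If $\gamma\le1$, then $F(x)-F(x^*)\le H(\gamma)$. If $\gamma\le1/2$, then $F(x)-F(x^*)\le n/8$.
\end{lemma}
\begin{proof}
Strong convexity gives $F(x^*)\ge F(x)+\pr{G}{w^*-w}+\half\|w^*-w\|^2$. The vector $G$ vanishes on $J(x)$, and $w$ vanishes outside $J(x)$. Hence
\begin{equation}\label{eq:gap}
F(x)-F(x^*)\le\sum_{i\notin J(x)}\Bigl(-G(i)w^*(i)-\half w^*(i)^2\Bigr).
\end{equation}
Let $\gamma\le1$, and take a ladder $j$ of height $h<L$. By Lemma~\ref{lem:stable}(c), $2^ht(j)\ge1-\gamma\ge0$. Therefore, for all $k\ge h$,
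\[
G_k(j)=2^kt(j)-1\ge2^{k-h}(1-\gamma)-1\ge-\gamma .
\]
Substituting in \eqref{eq:gap} proves the first claim. If $\gamma\le1/2$, the same estimate gives $G_k(j)\ge0$ for $k>h$. Each ladder then contributes at most one positive term to \eqref{eq:gap}, and this term is at most $\gamma^2/2\le1/8$.
\end{proof}

\subsection{Overall convergence bounds}\label{sec:count}

\begin{lemma}\label{lem:count}
Consider $T$ consecutive greedy steps in a ladder problem, starting at a stable point $x$ with gap $\Gamma=F(x)-F(x^*)$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $\gamma(x)\le1$, then $T\le20|J(x^*)|$.
\item In all cases, $T\le160\Gamma+20n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $\delta\in(0,1]$. The function $H$ is continuous and piecewise linear. It vanishes near $0$, and it is strictly increasing where it is positive. For $0<s\le H(\delta)$, let $\rho(s)$ be the solution of $H(\rho)=s$. For $s>H(\delta)$, let $\rho(s)=\delta$. Then $\rho$ is nondecreasing and at most $\delta$.

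By Lemma~\ref{lem:gap}, a stable point with gap $s>0$ has violation at least $\rho(s)$. So a greedy step from gap $s$ to gap $s'$ satisfies
\[
\int_{s'}^{s}\frac{da}{\rho(a)^2}\ \ge\ \frac{s-s'}{\rho(s)^2}\ \ge\ \frac1{10}.
\]
We sum over all steps and substitute $a=H(\gamma)$ on $(0,H(\delta)]$. This gives
\[
\frac T{10}\le\int_0^\Gamma\frac{da}{\rho(a)^2}\le\int_0^\delta\frac{H'(\gamma)}{\gamma^2}\,d\gamma+\frac{(\Gamma-H(\delta))^+}{\delta^2}.
\]
An index $i\in J(x^*)$ contributes to the last integral only if $w^*(i)<2\delta$. Its contribution is at most $w^*(i)\int_{w^*(i)/2}^\infty\gamma^{-2}\,d\gamma=2$. Thus
\[
T\le20\,\bigl|\{i\in J(x^*)\mid w^*(i)<2\delta\}\bigr|+10\,(\Gamma-H(\delta))^+/\delta^2 .
\]
For (a), take $\delta=1$; then $\Gamma\le H(1)$ by Lemma~\ref{lem:gap}. For (b), take $\delta=1/4$. By Lemma~\ref{lem:stable}(b), each ladder has at most one rung with $0<w^*(i)<1/2$.
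\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The point $x=\zero$ is stable. It has $t=\zero$, so its violation is $1$. Apply Lemmas~\ref{lem:greedy} and~\ref{lem:count}(a).
\end{proof}

\begin{remark}
The instance \eqref{L} is badly conditioned. Setting $x_k(j)=2^{L-1-k}$ on one ladder gives an elementary vector, so the circuit imbalance of \eqref{L} is at least $2^{L-1}$. The bound of \cite{FKV} is therefore exponential in $L$.

The stabilizing steps are also essential. If $\ker A$ contains a nonzero nonnegative vector, then some $t^*(j)\le0$, and so $x^*_0(j)\ge2^L-1$. A coordinate line search of length $s$ gains at least $s^2/2$. Hence $T$ such searches from $\zero$, without minor cycles, stay within $\|x\|_1\le\sqrt{TnL}$.
\end{remark}

Wolfe's algorithm \cite{Wolfe} minimizes the norm over the convex hull of given points. It starts at the point of smallest norm, and inserts the point that has the smallest inner product with the iterate. Its minor cycles are those of Algorithm~\ref{alg}, with affine hulls in place of linear spans.

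\begin{corollary}
Write \eqref{L} as $\min\{\half\|Cx-d\|^2\mid x\ge\zero\}$, and let $R=2^{L+1}nL$. On the simplex with vertices $p_0=-d$ and $p_i=RC^i-d$, Wolfe's algorithm terminates within $20nL$ major cycles. The final coefficient of $p_i$ is $x^*(i)/R$.
\end{corollary}
\begin{proof}
The affine combination with coefficients $x(i)/R$ on the $p_i$, and the remainder on $p_0$, equals $Cx-d$. Any $x$ with $F(x)\le F(\zero)=nL/2$, nonnegative or not, has $\|w\|_1\le2nL$ and hence $\|x\|_1<R$. It follows that $p_0$ is the vertex of smallest norm, and that its coefficient is positive in every iterate and every affine minimizer. Also, $\pr{Cx-d}{p_i-p_0}=R\,g(i)$. So the run coincides with a run of Algorithm~\ref{alg}.
\end{proof}

\subsection{Linear programming}\label{sec:lp}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
Let $Q=2^q\ge8nK$, so that $2^L=Q^3$. Write $v=x^*_0$, $y=Av$, and $t=A^\top y$. By Lemma~\ref{lem:theta}(a),(b),
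\[
\|y\|^2=\pr vt\le n-(2^L-1)\|t^-\|_1 .
\]
Hence $\|y\|\le\sqrt n$ and $\|t^-\|_1\le2n/Q^3$.

Let $B$ be the set of indices $j$ for which some $a\ge\zero$ has $Aa=\zero$ and $a(j)=1$. We first show that $v$ reveals $B$.

Let $j\in B$. Lemma~\ref{lem:prox}, applied to $a-e_j$, gives $a'\ge\zero$ with $Aa'=-A^j$ and $\|a'\|\le2K$. Then $t(j)=-\pr{a'}t\le2K\|t^-\|\le4nK/Q^3$. Using also the bound on $t^-$ and Lemma~\ref{lem:theta}(c), we get
\begin{equation}\label{eq:B}
|t(j)|\le Q^{-2}\quad\text{and}\quad v(j)\ge Q^2/4\qquad(j\in B).
\end{equation}

Let $j\notin B$. By Farkas' lemma, the polyhedron $\{\pi\mid A^\top\pi\ge e_j\}$ is nonempty. Its minimum-norm point $\pi$ lies in the span of the columns whose constraints are tight at $\pi$. So $\|\pi\|\le K$ by Lemma~\ref{lem:prox}(a). Since $v(j)\le\pr v{A^\top\pi}=\pr y\pi$, Lemma~\ref{lem:theta}(c) yields
\begin{equation}\label{eq:N}
v(j)\le K\sqrt n<Q/4\quad\text{and}\quad t(j)>1/Q\qquad(j\notin B).
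\end{equation}

Thus $B=\{j\mid v(j)\ge Q\}$. Let $\bar v_B$ be the projection of $v_B$ onto $\ker A^B$, and let $\bar v$ be zero outside $B$. By \eqref{eq:N}, $\|A^Bv_B\|\le\|y\|+2nK\le3nK$. Hence $\|\bar v_B-v_B\|\le3nK^2<Q^2/4$, and \eqref{eq:B} shows that $\bar v_B>\zero$.

Let $\bar y$ be the projection of $y$ onto $\ker (A^B)^\top$. Then $\|\bar y-y\|\le K\|t_B\|\le K\sqrt n/Q^2\le1/(8Q)$. For $j\notin B$, we obtain $\pr{A^j}{\bar y}\ge t(j)-1/(4Q)>0$.

The complexity bounds follow from Theorem~\ref{thm:main} and Lemma~\ref{lem:cost}. The projections cost $O(m^2n)$.
\end{proof}

\begin{corollary}
Consider an LP $\max\{\pr c\xi\mid D\xi\le d,\ \xi\ge\zero\}$ with integer data of encoding length $\sigma$, and with $n$ variables and constraints in total. One run of Algorithm~\ref{alg} and two projections find primal and dual optimal solutions, or a certificate of primal or dual infeasibility. This takes $O(n\sigma)$ cycles and $O(n^3\sigma)$ arithmetic operations, on numbers of polynomial size.
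\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:lp} with $q=O(\sigma)$ to a scalar multiple of $(Z\mid-I)$, where
\[
Z=\begin{pmatrix}0&-D&d\\D^\top&0&-c\\-d^\top&c^\top&0\end{pmatrix}.
\]
We obtain a nonnegative kernel vector $(\zeta,Z\zeta)$ of maximum support. Since $Z$ is skew-symmetric, Tucker's theorem \cite{Tuc} says that some such vector has $\zeta+Z\zeta>\zero$; hence ours does. Write $\zeta=(\pi,\xi,\nu)$. If $\nu>0$, then $\xi/\nu$ and $\pi/\nu$ are optimal. Otherwise, $D\xi\le\zero$, $D^\top\pi\ge\zero$, and $\pr c\xi>\pr d\pi$. Then $\pr d\pi<0$ or $\pr c\xi>0$, which is the required certificate.
\end{proof}

\section{General Right-Hand Sides}\label{sec:general}

We now return to \eqref{P}. The following theorem is proved in Section~\ref{sec:exact}.

\begin{theorem}\label{thm:nnls}
Given a bound $\bar K\ge m\kappa$, problem \eqref{P} can be solved exactly, for any real $b$, by at most $n$ runs of Algorithm~\ref{alg}. Each run is on an instance of the form \eqref{C} below, and is followed by at most $n+1$ minor cycles on \eqref{P}. The total number of cycles is $O(n^2\log(n+\bar K))$.

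If the data are integers of encoding length $\sigma$ before normalization, then one such run, with $O(n\sigma)$ cycles, suffices.
\end{theorem}

\subsection{Increasing the right-hand side}

Let $F_\tau$ be the objective \eqref{eq:F} for $f(v)=\half\|Av-\tau b\|^2$, and let $E(x,\tau)$ be the optimality gap of $x$ in this ladder problem. We write
\[
y:=Ax_0-\tau b,\qquad\varphi:=\frac{\partial F_\tau(x)}{\partial\tau}=-\pr by .
\]
For large $\tau$, the optimal $x_0/\tau$ nearly solves \eqref{P}. However, $E(\zero,\tau)$ is then too large for Lemma~\ref{lem:count} to be useful. The next lemma shows that $\tau$ can be raised at little cost, as long as the iterate stays stable.

\begin{lemma}\label{lem:growth}
Let $x(\tau)$ be continuous and piecewise affine on an interval of positive values of $\tau$. Suppose that $x(\tau)$ is stable for $F_\tau$ throughout. Then $\tau^{-6}\bigl(E(x(\tau),\tau)+n/6\bigr)$ is nonincreasing.
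\end{lemma}
\begin{proof}
In the interior of an affine piece, only positive coordinates move, and the gradient $g$ vanishes on them. So $F_\tau(x(\tau))$ has derivative $\varphi$. Stability also gives $0=\pr gx=\pr y{Ax_0}+\pr{w-\one}w$. Therefore
\[
\tau\varphi=\|y\|^2-\pr y{Ax_0}=2F_\tau(x)+\pr\one{w-\one}.
\]
The optimal solution $x^*(\tau)$ of this strictly convex parametric problem is also continuous, piecewise affine, and stable. Subtracting its identity, we get
\begin{equation}\label{eq:ode}
\tau\,\frac{dE}{d\tau}=2E+\pr\one{w-w^*}.
\end{equation}

Fix a ladder $j$, with heights $h$ in $x$ and $h^*$ in $x^*$, and let $\delta_k=w_k(j)-w^*_k(j)$. We bound $\sum_k\delta_k$ using Lemma~\ref{lem:stable}.
\begin{itemize}[nosep]
\item For $k<\min\{h,h^*\}$, the $\delta_k$ form a geometric sequence with ratio $2$. If $\delta$ is its last term, their sum is at most $2|\delta|\le2\delta^2+1/2$.
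\item For $h^*\le k<h-1$, we have $\delta_k>1/2$, so $\delta_k\le2\delta_k^2$.
\item For $k=h-1\ge h^*$, we use $\delta_k\le2\delta_k^2+1/8$.
\item For $k\ge h$, we have $\delta_k\le0$.
\end{itemize}
Summing over all ladders gives $\pr\one{w-w^*}\le2\|w-w^*\|^2+n$. Strong convexity and the optimality of $x^*$ give $\|w-w^*\|^2\le2E$. So \eqref{eq:ode} implies $\tau\,dE/d\tau\le6E+n$, which is the claim.
\end{proof}

\subsection{The clocked ladder}

We let the algorithm raise $\tau$ itself, through \emph{clock variables} $z_1,\dots,z_{L-2}$. Let $L\ge3$, and put
\[
\beta:=\|b\|^2+nL,\qquad\Lambda:=64^L\beta,\qquad\tau(z):=2+\Lambda^{-2}\sum_{l=1}^{L-2}8^lz_l .
\]
The \emph{clocked ladder} is the problem
\begin{equation}\label{C}\tag{C}
\text{Minimize }\ F_{\tau(z)}(x)+\frac12\sum_{l=1}^{L-2}\Bigl(\frac{z_l}\Lambda-\frac\Lambda{4^l}\Bigr)^2\ \text{ subject to }\ x\ge\zero,\ z\ge\zero .
\end{equation}
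Since $\tau(z)$ is affine, this is an NNLS instance. Its columns are independent, and the columns of $x$ still have squared norm at most $5$.

\begin{proposition}\label{prop:clock}
Suppose that \eqref{P} has an optimal solution $v^*\le\one$. Then Algorithm~\ref{alg} solves \eqref{C} in $O(nL)$ cycles. For its output $(x,z)$, the vector $v=x_0/\tau(z)$ satisfies
\[
\eta(v)\le16n\,4^{-L}\qquad\text{and}\qquad\|v\|\le8\sqrt n .
\]
\end{proposition}

Write $c=z/\Lambda^2$, so that $\tau=2+\sum_l8^lc_l$. The partial derivative of the objective of \eqref{C} with respect to $z_l$ is
\begin{equation}\label{eq:clockgrad}
c_l-4^{-l}+8^l\varphi/\Lambda^2 .
\end{equation}
We first show that the last term is negligible. Let $\varepsilon:=4^{-L}$ and $\Phi:=2^{L+1}\beta$. Note that $64^L\Phi^2/\Lambda^2=4\cdot16^{-L}\le\varepsilon$.

\begin{lemma}\label{lem:clock}
Let $(x,z)$ be the centroid in \eqref{C} of any set of variables, and let $I$ index the clock variables in this set. Put $\tau_I=2+\sum_{l\in I}2^l$. Then
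\[
|\varphi|\le\Phi,\qquad|\tau-\tau_I|\le\varepsilon/\Phi,\qquad 8^l|\varphi|/\Lambda^2\le\varepsilon\ \text{ for all }l,\qquad\Lambda^2\sum_{l\in I}(c_l-4^{-l})^2\le\varepsilon .
\]
\end{lemma}
\begin{proof}
The vector $x$ minimizes $F_\tau$ over a linear subspace, so $F_\tau(x)\le F_\tau(\zero)$. Thus $\|y\|^2\le\tau^2\|b\|^2+nL$, and $|\varphi|\le(|\tau|+1)\beta$.

The expression \eqref{eq:clockgrad} vanishes for $l\in I$. Multiplying by $8^l$ and summing gives
\[
|\tau-\tau_I|\le64^L|\varphi|/\Lambda^2\le(|\tau|+1)/2 .
\]
Since $\tau_I\le2^{L-1}$, it follows that $|\tau|+1\le2^{L+1}$, and hence $|\varphi|\le\Phi$. The other claims follow from $c_l-4^{-l}=-8^l\varphi/\Lambda^2$ for $l\in I$, and from $64^L\Phi^2/\Lambda^2\le\varepsilon$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:clock}]
We have $4^{-l}\ge16\varepsilon$ for all $l\le L-2$. By Lemma~\ref{lem:clock}, a clock variable in $S$ is positive at the centroid of $S$, so it is never deleted. At a stable point, an unused clock variable $z_l$ has partial derivative within $\varepsilon$ of $-4^{-l}$. Hence all clock variables are inserted before termination, in the order $z_1,z_2,\dots$. We call the major cycle that inserts $z_l$ the $l$th \emph{tick}. The ticks divide the other major cycles into \emph{stages} $0,1,\dots,L-2$.

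\smallskip
\emph{Each tick ends with $E(x,\tau)=O(n)$.}
When tick $l$ begins, the insertion rule prefers $z_l$ to every rung. So $x$ is a stable point of $F_\tau$ with violation at most $4^{-l}+\varepsilon\le1/2$. By Lemma~\ref{lem:gap}, $E(x,\tau)\le n/8$. By Lemma~\ref{lem:cycle}(a), $x$ stays stable for the current $F_\tau$ throughout the tick.

We claim that $\tau$ strictly increases in each minor cycle of the tick. Let $\Delta\tau$, $\Delta y$, and so on denote the changes along the direction $\Delta$ of Lemma~\ref{lem:cycle}(a). The equations of that lemma for the rungs imply $\pr{\Delta y}{A\Delta x_0}+\|\Delta w\|^2=0$. Since $A\Delta x_0=\Delta y+\Delta\tau\,b$, this gives
\[
\Delta\tau\,\Delta\varphi=\|\Delta y\|^2+\|\Delta w\|^2 .
\]
Thus $\Delta\tau<0$ implies $\Delta\varphi\le0$, and $\Delta\tau=0$ implies $\Delta y=\zero$ and $\Delta\varphi=0$. On the other hand, multiplying the equation for $z_i$ by $8^i$ and summing over $i\le l$ gives
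\[
\Delta\tau+\Lambda^{-2}\Bigl(\sum_{i\le l}64^i\Bigr)\Delta\varphi=8^l\gamma'>0 .
\]
So $\Delta\tau>0$, as claimed.

During the tick, $x$ is therefore a continuous piecewise affine function of $\tau$. By Lemma~\ref{lem:clock}, $\tau$ moves from within $\varepsilon$ of $2^l$ to within $\varepsilon$ of $2^{l+1}$, so it grows by a factor of at most $3$. By Lemma~\ref{lem:growth}, the tick ends with $E(x,\tau)\le3^6(n/8+n/6)$.

\smallskip
\emph{The stages have $O(nL)$ major cycles in total.}
Fix a stage $l$. Take the objective of \eqref{C} without the term $\half\|w-\one\|^2$. Set $z_i=0$ for $i>l$, and minimize over $z_1,\dots,z_l\in\R$. The result is a convex quadratic function $f_l$ of $x_0$.

At each stable point $(x,z)$ of the stage, $z$ attains this minimum. Hence $x$ is a stable point of the ladder problem for $f_l$, with the same objective value and the same gradient in $x$. Each major cycle of the stage inserts a rung of largest violation. By Lemma~\ref{lem:cycle}(b), it is a greedy step for that problem.

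Let $(x,z)$ be the first stable point of the stage. Let $x^\circ$ be the optimum of the ladder problem for $f_l$, with corresponding $z^\circ$ and $\tau^\circ$. Both $(x,z)$ and $(x^\circ,z^\circ)$ are centroids with $I=\{1,\dots,l\}$. By Lemma~\ref{lem:clock}, their clock terms in \eqref{C} differ by at most $\varepsilon$, and $|\tau-\tau^\circ|\le2\varepsilon/\Phi$. Consequently,
\[
F_\tau(x^\circ)-F_{\tau^\circ}(x^\circ)\le\Phi|\tau-\tau^\circ|+\half\|b\|^2(\tau-\tau^\circ)^2\le3\varepsilon .
\]
So the gap of $x$ in the ladder problem for $f_l$ is at most $E(x,\tau)+4\varepsilon$. By Lemma~\ref{lem:count}(b), each stage $l\ge1$ has $O(n)$ major cycles.

Stage $0$ starts at $x=\zero$ and $\tau=2$. Here $E(\zero,2)\le4\eta(\zero)+nL/2$, and $\eta(\zero)=\half\|Av^*\|^2\le2n$. So this stage has $O(nL)$ major cycles.

\smallskip
\emph{Accuracy.}
At termination, $x$ is optimal for $F_\tau$, and $|\tau-2^{L-1}|\le\varepsilon$. In particular, $2^{L-2}\le\tau\le2^L-1$. With $t=A^\top y$, convexity gives
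\[
\tau^2\eta(v)\le\pr t{x_0-\tau v^*}.
\]
We bound the terms on the right by Lemma~\ref{lem:theta}. Put $r=\frac{4^L-1}3\,t^-$, so that $x_0\le(2^L-1)\one+r$. A term with $t(j)\ge0$ is at most $1$. If $t(j)<0$, then $x_0(j)-\tau v^*(j)\ge r(j)$, so the term is at most $-3r(j)^2/4^L$. Hence
\[
\tau^2\eta(v)+3\|r\|^2/4^L\le n .
\]
This gives $\eta(v)\le n/\tau^2\le16n4^{-L}$. It also gives $\|x_0\|\le2^{L+1}\sqrt n$, and thus $\|v\|\le8\sqrt n$.
\end{proof}

\subsection{Exact solutions}\label{sec:exact}

To \emph{stabilize} a point $v\ge\zero$ of \eqref{P}, we run minor cycles with the direction $\Delta=(A^J)^\dagger(b-Av)$, where $J=J(v)$, until a full step is taken. This is one of the centroid mappings of \cite{FKV}. It takes at most $n+1$ minor cycles. A step of length $\alpha$ gains at least $\half\|\alpha A\Delta\|^2$, and $\|\Delta\|\le K\|A\Delta\|$ by Lemma~\ref{lem:prox}(a). So the resulting stable point $v'$ satisfies
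\begin{equation}\label{eq:stab}
\eta(v')\le\eta(v),\qquad\|v'-v\|\le(n+1)K\sqrt{2\eta(v)}\le3nK\sqrt{\eta(v)} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:nnls}]
Let $L$ be the least integer with $2^L\ge2^{14}n^3\bar K^4$. Start at $v=\zero$. While the stable point $v$ is not optimal, perform the following \emph{phase}.
\begin{enumerate}[nosep]
\item Let $p=(A^\top(Av-b))^-$, \ $R=2\bar K^2\|p\|_1$, \ and $\ell=(v-R\one)^+$.
\item Run Algorithm~\ref{alg} on \eqref{C} with $(b-A\ell)/(2R)$ in place of $b$, and let $\hat v=x_0/\tau$.
\item Stabilize $\tilde v=\ell+2R\hat v$ to obtain the next iterate $v'$.
\end{enumerate}

Consider one phase. Write $\eta=\eta(v)$, and take $v^*$ from Lemma~\ref{lem:prox}(b). Convexity and stability give $\eta\le\pr p{v^*-v}\le\|p\|K\sqrt{2\eta}$. Hence $\|v^*-v\|\le2K^2\|p\|\le R$. It follows that $(v^*-\ell)/(2R)$ lies in $[0,1]^N$, and it is optimal for the right-hand side used in step 2. So Proposition~\ref{prop:clock} applies, and the phase has $O(nL)$ cycles.

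A line search along $p$ shows that $\eta\ge\|p\|^2/8$, so $R\le6\bar K^2\sqrt{n\eta}$. Proposition~\ref{prop:clock} now gives
\[
\sqrt{\eta(\tilde v)}\le8R\sqrt n\,2^{-L}\le48n\bar K^22^{-L}\sqrt\eta,\qquad
\|\tilde v-v\|\le17R\sqrt n\le102n\bar K^2\sqrt\eta .
\]
Put $\Theta:=105n\bar K^2$. By \eqref{eq:stab} and the choice of $L$,
\begin{equation}\label{eq:phase}
\|v'-v\|\le\Theta\sqrt{\eta(v)},\qquad\sqrt{\eta(v')}\le\frac{\sqrt{\eta(v)}}{3\Theta\sqrt n}.
\end{equation}
Thus the iterates stop at, or converge to, an optimal solution $v^\infty$. Every iterate $v$ satisfies $\|v^\infty-v\|\le2\Theta\sqrt{\eta(v)}$.

Let $v$ be a nonoptimal iterate, and let $D=N\setminus J(v)$. Setting the $D$-coordinates of $v^\infty$ to zero gives a vector supported on $J(v)$. Since $v$ is stable, this vector is no better than $v$. The gradient at $v^\infty$ vanishes on $J(v^\infty)$, so
\[
\eta(v)\le\half\|A^Dv^\infty_D\|^2\le2\|v^\infty_D\|^2 .
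\]
Hence some $j\in D$ satisfies
\[
\sqrt{\eta(v)/(2n)}\ \le\ v^\infty(j)\ \le\ 2\Theta\sqrt{\eta(v)} .
\]
By \eqref{eq:phase}, these intervals are disjoint for different iterates. So different phases give different indices $j$, and there are at most $n$ phases.

Now suppose that the data are integers. By Cramer's rule, some optimal solution has all entries at most a known bound $R=2^{O(\sigma)}$. The objective value of every stable point, including $p^*$, is a rational number with denominator $2^{O(\sigma)}$. So every nonoptimal stable point has gap at least $2^{-O(\sigma)}$. Apply Proposition~\ref{prop:clock} to $b/R$, with $L=O(\sigma)$ large enough that $16nR^24^{-L}$ is below this bound. Multiply the resulting vector by $R$ and stabilize it. By \eqref{eq:stab}, this gives an optimal solution.
\end{proof}

\begin{remark}
No estimate of $\kappa$ is needed for the bound on cycles. Start with $\bar K=2n$. Whenever the budget of Theorem~\ref{thm:nnls} is used up without reaching an optimal point, square $\bar K$ and restart. The budgets grow geometrically, so the total is $O(n^2\log(n+\kappa))$ cycles.
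\end{remark}

\section{Concluding Remarks}

The exponential behaviour of the Lawson--Hanson algorithm depends on how the problem is written. After a ladder is attached to each column, the algorithm solves linear programs in a number of cycles that is linear in the number of variables of the reformulation. With a clock, it does the same for general NNLS instances. The two ingredients of \cite{FKV} have separate roles here: the stabilizing steps magnify small violations, and the greedy insertions turn them into progress.

These results do not give a polynomial insertion rule for the original instance, and they are not strongly polynomial, since $L$ grows with $\log\kappa$. It would be interesting to know whether some formulation of size polynomial in $n$ alone can replace the ladder. Another question is whether the $n$ runs in Theorem~\ref{thm:nnls} can be merged into one without a dependence on $b$. We have not treated upper bounds on the variables in \eqref{P}.

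Finally, the iterates can have entries of order $2^L$, and the analysis assumes exact arithmetic. We have done no computational experiments. The form in Lemma~\ref{lem:cost}, which maintains $n$ heights and one $m\times m$ inverse, would be the natural one to test.

\end{document}
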